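\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\d}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{On sharp moment bounds for censoring martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transforms of censoring martingales by half-predictable integrands are studied in an arbitrary filtration, without boundedness, independence between subjects, or restrictions on ties. When at most $n$ events can occur, a necessary and sufficient condition is given for a transform to be a martingale bounded in $L^p$. Its $p$th moment is bounded from both sides with explicit constants that are best possible for every $1<p<\infty$ and every $n$. The transform and covariation theorems of Baer and Strawderman follow from the case $p=2$. Localization and coinciding failure types are treated, an extremal distribution is found for bounded integrands, and the results are applied to the Kaplan Meier and Nelson Aalen estimators.
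\end{abstract}

\section{Introduction}

Recorded event times are often tied, and a failure that is tied with a censoring is by convention counted first. The convention is harmless for the failure process, whose martingale theory goes back to \citet{aalen} and \citet{gill}. It matters for the censoring process. The set of subjects at risk of censoring at time $u$ depends on who fails at $u$, so it is not predictable.

\citet{bs} developed a theory for the martingale $M_C^\dagger$ built on this risk set; see also \citet{oh}. Their Theorems 3 and 4 show, for a single observation, that the transform of $M_C^\dagger$ by a bounded half-predictable process is a martingale, give its variation process, and show that it is orthogonal to the failure martingale. They close by proposing extensions to localization and to failure types that may coincide. Parts of a more general theory are available elsewhere. \citet[Theorems 2.3 and 2.13]{cdv} construct the analogue of $M_C^\dagger$ for one random time added to an arbitrary filtration, and characterize the transforms of integrable variation. Sigma algebras between the predictable and the optional ones were studied by \citet{lenglart}, whose work is surveyed by \citet{bb}, and a related second-order calculus is due to \citet{galchuk}.

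Less is known about moments other than the first two. Inequalities of Burkholder--Rosenthal type give two-sided bounds for predictable integrands, but not the best constants \citep[see e.g.][]{dy}. For one subject and a deterministic integrand the transform is an operator of Hardy type \citep{ej,kw}. In that case sharp constants are available from \citet{strzelecki} for continuous distributions, and \citet{sinnamon} treats the discrete Ces\`aro operator.

This work finds the exact integrability condition and the best constants for every exponent and any number of events. The integrands may be random, vector valued and unbounded, and the dependence and the ties may be arbitrary. To our knowledge the constants $K_{p,n}$ of Theorem~\ref{thm:main} are new for $n\ge2$, even for predictable integrands and continuous hazards.

Section~\ref{sec:def} sets up the notation. Section~\ref{sec:basic} constructs the martingales and derives the identity on which the paper rests. Section~\ref{sec:trans} contains the main theorem and its consequences for localization and covariation. Section~\ref{sec:bdd} returns to bounded integrands, Section~\ref{sec:apps} gives two applications, and Section~\ref{sec:disc} describes what remains open. Proofs are collected in the appendix.

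\section{Definitions and Notation}\label{sec:def}

\subsection{The censoring model}

Write $\delta B(u)=B(u)-B(u-)$. Integrals without limits are over $(0,\infty)$, and $0/0=0$. In the model of \citet{bs}, one observes a time $0<X<\infty$ and a failure indicator $\Delta$. Define
\begin{align*}
N_T(u)&:=I(X\le u,\Delta=1), & Y^\sharp(u)&:=I(X\ge u), & \mathrm{d}\Lambda_T^\sharp&:=\mathrm{d}\E N_T/\E Y^\sharp,\\
N_C(u)&:=I(X\le u,\Delta=0), & Y^\dagger(u)&:=Y^\sharp(u)-\delta N_T(u), & \mathrm{d}\Lambda_C^\dagger&:=\mathrm{d}\E N_C/\E Y^\dagger .
\end{align*}
The failure and censoring martingales are $M_T^\sharp:=N_T-\int_{(0,\cdot]}Y^\sharp\d\Lambda_T^\sharp$ and $M_C^\dagger:=N_C-\int_{(0,\cdot]}Y^\dagger\d\Lambda_C^\dagger$. The product integrals of $1-\mathrm{d}\Lambda_T^\sharp$ and $1-\mathrm{d}\Lambda_C^\dagger$ are denoted by $F^\sharp$ and $G^\dagger$; they satisfy $\P(X>t)=F^\sharp(t)G^\dagger(t)$.

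\subsection{Ordered systems}

Let $(\F_t)$ be any complete, right-continuous filtration, and let $\cP$ be its predictable sigma algebra. Indistinguishable processes are identified. An \emph{ordered system} consists of adapted counting processes $N_1,\dots,N_m$ and sigma algebras $\cH_1\subseteq\dots\subseteq\cH_m$ on $(0,\infty)\times\Omega$ such that
\begin{enumerate}
\item[(i)] each $\cH_j$ is generated by $\cP$ and some family of c\`adl\`ag adapted processes;
\item[(ii)] $N_i$ is $\cH_j$-measurable whenever $i<j$.
\end{enumerate}
Each $N_j$ starts at zero and has finitely many unit jumps on bounded intervals. Different $N_j$ may jump together. The sigma algebra $\cH_j$ holds the past and the part of the present that is revealed before $N_j$ moves, which may include the current value of a covariate. We say that the system has \emph{at most $n$ events} if $\sum_jN_j(\infty)\le n$ almost surely.

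A \emph{centering term} for $N_j$ is a finite, increasing, right-continuous, $\cH_j$-measurable process $A_j$ with $A_j(0)=0$ and
\begin{equation}\label{eq:dual}
\E\int Q\d N_j=\E\int Q\d A_j\qquad\text{for all $\cH_j$-measurable }Q\ge0 .
\end{equation}
Put $M_j:=N_j-A_j$ and $a_j:=\delta A_j$. A \emph{half-predictable integrand} is a family $H=(H_1,\dots,H_m)$ of $\R^d$-valued processes such that $H_j$ is $\cH_j$-measurable and $\int_{(0,t]}|H_j|\d A_j<\infty$ almost surely for all $t$. Here $|\cdot|$ is the Euclidean norm. The last condition only ensures the pathwise existence of the transform
\[
Z(t):=(H\boldsymbol\cdot M)(t):=\sum_{j=1}^m\int_{(0,t]}H_j(u)\d M_j(u).
\]

\section{Basic Theoretical Developments}\label{sec:basic}

\subsection{Centering terms}

The sigma algebras in (i) are Meyer sigma algebras, and part (a) of the next lemma belongs to the theory of \citet{lenglart}. A short proof is included for completeness.

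\begin{lem}\label{lem:basic}
In any ordered system the following hold for each $j$.
\begin{enumerate}
\item[(a)] A centering term $A_j$ exists.
\item[(b)] We have $a_j\le1$, and for all $\cH_j$-measurable $Q\ge0$,
\[
\E\int Q(1-a_j)\d N_j=\E\int Q(1-\delta N_j)\d A_j=\E\int Q(1-a_j)\d A_j .
\]
\item[(c)] If $\E\int|H_j|(1-a_j)\d A_j$ is finite, then $\int_{(0,\cdot]}H_j\d M_j$ is an $\F_t$-martingale whose expected total variation is twice that quantity.
\end{enumerate}
\end{lem}

\subsection{Censoring and coinciding failure types}

Let $(X_i,\cJ_i)$, $i=1,\dots,n$, be independent copies of $(X,\cJ)$, where $\cJ\subseteq\{1,\dots,J\}$ is the nonempty set of event types recorded at time $X$. Let $N_{ij}(t):=I(X_i\le t,\,j\in\cJ_i)$ and use the augmented natural filtration. Order these processes first by type and then by subject, and let $\cH_{ij}$ be generated by $\cP$ and the processes that precede $N_{ij}$. With $\cJ^{<j}:=\cJ\cap\{1,\dots,j-1\}$, define
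\[
Y_{ij}(u):=I(X_i>u)+I(X_i=u,\cJ_i^{<j}=\emptyset),\qquad
\mathrm{d}\Lambda_j(u):=\frac{\mathrm{d}\P(X\le u,\min\cJ=j)}{\E Y_{1j}(u)},
\]
and $\pi_j(X,\cJ^{<j}):=\P(j\in\cJ\mid X,\cJ^{<j})$.

\begin{prop}\label{prop:model}
A centering term for $N_{ij}$ is
\[
A_{ij}(t)=\int_{(0,t]}Y_{ij}\d\Lambda_j+I(X_i\le t,\,\cJ_i^{<j}\ne\emptyset)\,\pi_j(X_i,\cJ_i^{<j}).
\]
\end{prop}

The censoring model is the case $\cJ=\{2-\Delta\}$. There are then at most $n$ events, the last term vanishes, and the martingales of subject $i$ are $M_{T,i}^\sharp$ and $M_{C,i}^\dagger$. By the \emph{exponential sample} we mean this model with $\Delta\equiv0$ and $X$ unit exponential.

For one subject, \citet{bs} define half-predictability through the rectangles $[s,t)\times B$ with $B\in\F_{s-}\vee\sigma\{N_T(s)\}$. These lie in $\cP\vee\sigma(N_T)$, so their bounded half-predictable processes are covered by our definition. Such rectangles can describe departures from predictability only at countably many fixed times. Condition (i) also covers, for instance, dropout at a clinic visit whose time is continuously distributed.

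\subsection{A tangent identity}

Order the pairs $(u,j)$ lexicographically, and call $(u,j)$ an \emph{event} if $\delta N_j(u)=1$. The \emph{stage} of $(u,j)$ is one more than the number of earlier events:
\[
\nu_j(u):=1+\sum_{i=1}^mN_i(u-)+\sum_{i<j}\delta N_i(u).
\]
The process $\nu_j$ is $\cH_j$-measurable. Whenever the integrals converge, define
\[
S_k:=\sum_j\int I(\nu_j\le k)H_j\d M_j ,
\]
the value of the transform at the end of stage $k$. Then $S_0=0$. If there are at most $n$ events, \eqref{eq:dual} shows that $A_j$ does not charge $\{\nu_j>n\}$, so $S_n=Z(\infty)$.

Let $U$ be uniform on $(0,1)$ and independent of everything else. Define
\[
\xi_k:=H_j(u)\,\frac{1-a_j(u)}{1-Ua_j(u)}\quad\text{if the $k$th event is }(u,j),
\]
and $\xi_k:=0$ if there is no $k$th event. For continuous centering terms, $\xi_k$ is just the integrand at the $k$th event. The variable $U$ spreads an atom of the hazard over an interval, a device used for weak convergence by \citet{gill}.

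\begin{prop}\label{prop:tangent}
Suppose that there are at most $n$ events and that $H$ is bounded. If $f:\R^d\to\R$ is continuously differentiable with polynomially bounded gradient, then for $1\le k\le n$,
\begin{equation}\label{eq:tangent}
\E f(S_{k-1})=\E\bigl\{f(S_k-\xi_k)+\langle\nabla f(S_k-\xi_k),\xi_k\rangle\bigr\}.
\end{equation}
\end{prop}

The expression in braces is the tangent to $f$ at $S_k-\xi_k$, evaluated at $S_k$. The identity has the same form for every filtration and every pattern of ties, so it turns inequalities for tangents into inequalities for transforms.

\section{Martingale Transforms}\label{sec:trans}

\subsection{The main theorem}

For $0\le a\le 1$ define $v_1(a):=1-a$. For $p>1$ define
\[
v_p(a):=\frac{(1-a)-(1-a)^p}{(p-1)a}\quad(a>0),\qquad v_p(0):=1 .
\]
Then $v_2(a)=1-a$, and $v_p(a)$ always lies between $1-a$ and $(1-a)/(p-1)$. For $p\ge1$ put
\[
V_p(t):=\sum_j\int_{(0,t]}|H_j|^p\,v_p(a_j)\d A_j .
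\]

Two constants are needed. Let $B_p$ be the minimum, if $p\ge2$, or the maximum, if $1<p\le2$, of
\[
(1-\theta)^p-\theta^p+p\theta^{p-1},\qquad 0\le\theta\le1 .
\]
Let $K_{2,n}:=1$, and for $p\ne2$ let
\begin{equation}\label{eq:K}
K_{p,n}:=(p-1)\,w_n^{p-2},\qquad\text{where}\quad w_0:=p,\quad
w_k:=\left\{\frac{(w_{k-1}-1)^{p-1}}{w_{k-1}-p+1}\right\}^{1/(p-2)} .
\end{equation}

\begin{thm}\label{thm:main}
Consider an ordered system with at most $n$ events, and let $Z=H\boldsymbol\cdot M$ for a half-predictable integrand $H$.
\begin{enumerate}
\item[(a)] For $1\le p<\infty$, we have $\E\sup_t|Z(t)|^p<\infty$ if and only if $\E V_p(\infty)<\infty$, and $Z$ is then a uniformly integrable $\F_t$-martingale. In particular, for $p>1$, $Z$ is a martingale bounded in $L^p$ if and only if $\E V_p(\infty)<\infty$.
\item[(b)] If $\E V_p(\infty)<\infty$, then
\begin{align*}
B_p\,\E V_p(\infty)&\le\E|Z(\infty)|^p\le K_{p,n}\,\E V_p(\infty), && 2\le p<\infty,\\
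K_{p,n}\,\E V_p(\infty)&\le\E|Z(\infty)|^p\le B_p\,\E V_p(\infty), && 1<p\le2 .
\end{align*}
\item[(c)] For every $p>1$ and every $n$, both constants are best possible. This is so even for bounded, real, predictable integrands in the exponential sample.
\end{enumerate}
\end{thm}

Multiplying $H$ by $I(u\le\sigma)$ gives the same statements at any stopping time $\sigma$. A bounded integrand has $\E V_p(\infty)<\infty$ for all $p$, so part (a) contains Theorem 3 of \citet{bs}. At $p=2$ both constants equal one, and part (b) is the isometry behind their Theorem 4. The case $m=n=p=1$ of part (a) corresponds to Theorem 2.13(a) of \citet{cdv}.

For a single event, $K_{p,1}=(p-1)^p$. This value and $B_p$ are the constants known for the Hardy operator minus the identity \citep{strzelecki,sinnamon}; thus covariates, ties and random integrands do not worsen them. For $p<2$, $B_p$ is also the constant in the von Bahr--Esseen type inequality of \citet{pinelis15}. As an example with several events, $B_3=2-\sqrt2$, and $K_{3,n}=8,\ 9,\ 49/5$ for $n=1,2,3$. In general
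\begin{equation}\label{eq:asym}
K_{p,n}\sim(p-1)^{p/2}\,n^{p/2-1}\qquad(n\to\infty).
\end{equation}
For $p>2$, the right side is the constant that the inequality of \citet{rio} gives for martingales with $n$ steps.

The weight $v_p$ is chosen so that $v_p(a)=\E\{(1-a)/(1-Ua)\}^p$ when $p>1$. By \eqref{eq:dual}, the contribution of stage $k$ to $\E V_p(\infty)$ is therefore $\E|\xi_k|^p$, and
\begin{equation}\label{eq:stages}
\E V_p(\infty)=\sum_{k=1}^n\E|\xi_k|^p .
\end{equation}
The bound involving $K_{p,n}$ can be refined when the separate contributions are known.

\begin{prop}\label{prop:stage}
In the setting of Theorem~\ref{thm:main}, let $p>1$, $p\ne2$, and suppose that $\beta_k:=\|\xi_k\|_p\in(0,\infty)$ for $k\le n$. Let $z_0:=0$, and let $z_k\ge(p-1)\beta_k$ solve
\[
(z_k+\beta_k)^{p-1}\{z_k-(p-1)\beta_k\}=z_{k-1}^p .
\]
Then $\|Z(\infty)\|_p\le z_n$ if $p>2$, and $\|Z(\infty)\|_p\ge z_n$ if $p<2$. For any positive $\beta_1,\dots,\beta_n$, there is a sequence of integrands in the exponential sample along which $\|\xi_k\|_p\to\beta_k$ for all $k$ and $\|Z(\infty)\|_p\to z_n$.
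\end{prop}

Up to a constant factor, the left side of this recursion is the special function of \citet{burkholder}.

\subsection{Localization}

In the rest of this section the number of events is unrestricted, so recurrent events are allowed.

\begin{cor}\label{cor:local}
Let $H$ be a half-predictable integrand for an ordered system.
\begin{enumerate}
\item[(a)] $H\boldsymbol\cdot M$ is a local $\F_t$-martingale if and only if $V_1$ is locally integrable.
\item[(b)] The stochastic intervals $D_{j\ell}:=\{u:\int_{(0,u]}|H_j|\d A_j\le\ell\}$ belong to $\cH_j$ and increase to $(0,\infty)$ as $\ell\to\infty$. For every $\ell$, the transform by $(I_{D_{j\ell}}H_j)_j$ is a martingale of integrable variation.
\end{enumerate}
\end{cor}

Thus every transform can be localized by half-predictable intervals. Stopping times do not always suffice. Let a Cauchy variable $L$ and an independent fair coin $\varepsilon\in\{0,1\}$ be revealed at time $1$, with nothing known before. Take $N_1(t)=\varepsilon I(t\ge1)$ and $H_1(t)=LI(t\ge1)$, and let $\cH_1$ be generated by $\cP$ and $H_1$. Then $Z(t)=L(\varepsilon-1/2)I(t\ge1)$, which is not a local martingale.

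\subsection{Variation and covariation processes}

\begin{cor}\label{cor:cov}
Let $H$ and $H'$ be real half-predictable integrands for an ordered system. If $\E V_2(t)<\infty$ for both integrands and all $t$, then
\[
(H\boldsymbol\cdot M)(H'\boldsymbol\cdot M)-\sum_j\int_{(0,\cdot]}H_jH_j'\,(1-a_j)\d A_j
\]
is an $\F_t$-martingale. If both processes $V_2$ are locally integrable, it is a local martingale.
\end{cor}

In particular, transforms of different $M_j$ are orthogonal even when the $N_j$ jump together. This applies to the coinciding failure types of Proposition~\ref{prop:model}. Since $1-\delta\Lambda_C^\dagger(u)=G^\dagger(u)/G^\dagger(u-)$, the corollary contains both assertions of Theorem 4 of \citet{bs}.

\section{Bounded Integrands: An Extremal Distribution}\label{sec:bdd}

For bounded integrands the tangent identity controls the distribution of the transform. Let $\eta_1,\eta_2,\dots$ be independent unit exponential variables.

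\begin{thm}\label{thm:order}
Suppose that there are at most $n$ events, that $H$ is real, and that $|H_j|\le c_k$ on $\{\nu_j=k\}$ for all $j$ and positive constants $c_1,\dots,c_n$. Define $W:=\sum_{k=1}^nc_k(\eta_k-1)$.
\begin{enumerate}
\item[(a)] $\E f\{Z(\infty)\}\le\E f(W)$ for every convex $f$ with a convex derivative.
\item[(b)] If also $H_j\le0$ for all $j$, the same holds for every convex $f$.
\item[(c)] $\P\{\sup_tZ(t)\ge x\}\le(e^2/2)\,\P(W\ge x)$ for every $x$.
\end{enumerate}
\end{thm}

In the exponential sample, the integrand that equals $-c_k$ during stage $k$ gives $Z(\infty)$ the law of $W$. Hence (a) and (b) are attained, and (c) is exact up to the factor $e^2/2$. The passage from (a) to (c) is the method of \citet{pinelis98} and \citet{bentkus}.

\section{Applications to Nonparametric Estimators}\label{sec:apps}

We return to the censoring model, with an arbitrary distribution of $(X,\Delta)$.

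\subsection{Application I: Greenwood's formula for other moments}

Fix $t$ with $\P(X>t)>0$. The influence function of the Kaplan Meier estimator at $t$ is
\[
D(t):=-\int_{(0,t]}\frac{F^\sharp(t)}{F^\sharp(u)\,G^\dagger(u-)}\d M_T^\sharp(u);
\]
see \citet[Section 6.2]{bs}.

\begin{prop}\label{prop:km}
For $p>1$ define
\[
\gamma_p(t):=\frac{F^\sharp(t)^p}{p-1}\int_{(0,t]}\frac1{G^\dagger(u-)^{p-1}}\d\left\{\frac1{F^\sharp(u)^{p-1}}\right\}.
\]
Then $\E|D(t)|^p$ lies between $B_p\gamma_p(t)$ and $(p-1)^p\gamma_p(t)$.
\end{prop}

For $p=2$ this is the asymptotic variance in Proposition 6 of \citet{bs}. For $p=3$ it bounds the moment that enters the Berry--Esseen inequality for the linear part of the estimator.

\subsection{Application II: The censoring hazard}

For a sample of size $n$, put $\bar N_C:=\sum_iN_{C,i}$ and $\bar Y^\dagger:=\sum_iY_i^\dagger$. The Nelson Aalen estimator of $\Lambda_C^\dagger$ is $\hat\Lambda_C^\dagger:=\int_{(0,\cdot]}\mathrm{d}\bar N_C/\bar Y^\dagger$. Its error, accumulated while at least $r$ subjects are at risk of censoring, is
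\[
R_r(t):=\int_{(0,t]}I(\bar Y^\dagger\ge r)\d(\hat\Lambda_C^\dagger-\Lambda_C^\dagger),\qquad1\le r\le n .
\]
This is a transform whose integrand is half-predictable but in general not predictable.

\begin{prop}\label{prop:na}
Let $W_r:=\sum_{k=1}^n(\eta_k-1)/\max(k,r)$. For all $t\le\infty$, all convex $f$ and all $x$,
\[
\E f\{R_r(t)\}\le\E f(-W_r),\qquad\P\Bigl\{\sup_{s}|R_r(s)|\ge x\Bigr\}\le e^2\,\P(W_r\ge x).
\]
\end{prop}

The law of $W_r$ is known, and its variance is at most $2/r$. The proposition therefore gives a finite-sample confidence band of width $O(r^{-1/2})$ on $\{u:\bar Y^\dagger(u)\ge r\}$, whatever the ties. For $r=1$ and $t=\infty$, the first inequality is an equality in the exponential sample.

\section{Discussion}\label{sec:disc}

The second moment identity for censoring martingales is one member of a family of sharp two-sided bounds, indexed by the exponent and the number of events. Ties enter these bounds only through the weight $v_p$. The extreme cases already occur for independent exponential censoring times, so allowing dependence and half-predictability costs nothing in the constants.

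Some questions are not settled here. For $p=1$, Theorem~\ref{thm:main} characterizes the transforms with an integrable supremum, and does not classify the martingales outside that class. We have not found the best constants for $\E\sup_t|Z(t)|^p$, and the factor $e^2/2$ in Theorem~\ref{thm:order} is not claimed to be optimal.

\begin{thebibliography}{99}
\bibitem[Aalen(1978)]{aalen} Aalen, O. (1978). Nonparametric inference for a family of counting processes. \emph{Ann. Statist.}, 6, 701--726.
\bibitem[Baer and Strawderman(2024)]{bs} Baer, B. R. and Strawderman, R. L. (2024). On a theory of martingales for censoring. arXiv:2403.02840.
\bibitem[Bank and Besslich(2018)]{bb} Bank, P. and Besslich, D. (2018). On Lenglart's theory of Meyer-$\sigma$-fields and El Karoui's theory of optimal stopping. arXiv:1810.08485.
\bibitem[Bentkus(2004)]{bentkus} Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Ann. Probab.}, 32, 1650--1673.
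\bibitem[Burkholder(1991)]{burkholder} Burkholder, D. L. (1991). Explorations in martingale theory and its applications. In \emph{Lecture Notes in Math.} 1464, 1--66. Springer.
\bibitem[Choulli et~al.(2020)]{cdv} Choulli, T., Daveloose, C., and Vanmaele, M. (2020). A martingale representation theorem and valuation of defaultable securities. \emph{Math. Finance}, 30, 1527--1564. Numbering as in arXiv:1510.05858.
\bibitem[Dirksen and Yaroslavtsev(2017)]{dy} Dirksen, S. and Yaroslavtsev, I. (2017). $L^q$-valued Burkholder--Rosenthal inequalities and sharp estimates for stochastic integrals. arXiv:1707.00109.
\bibitem[Efron and Johnstone(1990)]{ej} Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.}, 18, 38--62.
\bibitem[Gal'chuk(1980)]{galchuk} Gal'chuk, L. I. (1980). Optional martingales. \emph{Mat. Sb.}, 112(154), 483--521.
\bibitem[Gill(1980)]{gill} Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematisch Centrum, Amsterdam.
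\bibitem[Klaassen and Wellner(2020)]{kw} Klaassen, C. A. J. and Wellner, J. A. (2020). Hardy's inequality and its descendants. arXiv:2006.11818.
\bibitem[Lenglart(1980)]{lenglart} Lenglart, E. (1980). Tribus de Meyer et th\'eorie des processus. In \emph{Lecture Notes in Math.} 784, 500--546. Springer.
\bibitem[Overgaard and Hansen(2019)]{oh} Overgaard, M. and Hansen, S. N. (2019). On the assumption of independent right censoring. arXiv:1905.02508.
\bibitem[Pinelis(1998)]{pinelis98} Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, 297--314. Birkh\"auser.
\bibitem[Pinelis(2015)]{pinelis15} Pinelis, I. (2015). Best possible bounds of the von Bahr--Esseen type. \emph{Ann. Funct. Anal.}, 6(4), 1--29.
\bibitem[Rio(2009)]{rio} Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 146--163.
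\bibitem[Sinnamon(2022)]{sinnamon} Sinnamon, G. (2022). Norm of the discrete Ces\`aro operator minus identity. \emph{Math. Inequal. Appl.}, 25, 41--48.
\bibitem[Strzelecki(2020)]{strzelecki} Strzelecki, M. (2020). Hardy's operator minus identity and power weights. \emph{J. Funct. Anal.}, 279, 108532.
\end{thebibliography}

\appendix

\section{Additional Material for Section \ref{sec:basic}}

A c\`adl\`ag adapted process is $\cH_j$-measurable exactly when its jump process is, because its left limit is predictable. Hence stopping all $N_j$ and $A_j$ at a stopping time gives an ordered system with the same sigma algebras, and preserves \eqref{eq:dual}. Define $\tau_\ell:=\inf\{t:\sum_jN_j(t)\ge\ell\}$. Then $\tau_\ell\uparrow\infty$, and the system stopped at $\tau_\ell$ has at most $\ell+m$ events.

\subsection{Centering terms}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We drop the index $j$. In (a) and (b) we may assume that $N$ is bounded, by treating the predictable intervals $(\tau_{\ell-1},\tau_\ell]$ separately.

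(a) Call a stopping time an $\cH$-time if its graph belongs to $\cH$. Predictable times are $\cH$-times. So are the successive times at which a generating process jumps by more than a given positive amount. By a monotone class argument, every $\cH$-measurable $Q\ge0$ agrees with some predictable $Q'\ge0$ off countably many graphs of $\cH$-times.

Choose $\cH$-times $\sigma_i$ with disjoint graphs whose union $\Gamma$ maximizes $\E\int I_\Gamma\d N$ among all countable unions of such graphs. Then $N':=\int_{(0,\cdot]}I_{\Gamma^c}\d N$ almost surely does not jump at any given $\cH$-time. Its Doob--Meyer compensator $A'$ is therefore continuous, and
\[
\E\int Q\d N'=\E\int Q'\d N'=\E\int Q'\d A'=\E\int Q\d A' .
\]
The Radon--Nikodym theorem on $\cH$ gives $\cH$-measurable processes $0\le\alpha_i\le1$ such that
\[
\E\{(Q\,\delta N)(\sigma_i);\sigma_i<\infty\}=\E\{(Q\alpha_i)(\sigma_i);\sigma_i<\infty\}
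\]
for all such $Q$. The process $A(t):=A'(t)+\sum_i\alpha_i(\sigma_i)I(\sigma_i\le t)$ satisfies \eqref{eq:dual}, so it is finite. It is adapted and has $\cH$-measurable jumps, so it is a centering term.

(b) The first and third expressions agree by \eqref{eq:dual}. Pathwise, $\int Q\,\delta N\d A=\int Qa\d N$, so $\E\int Q\,\delta N\d A=\E\int Qa\d A$. For bounded $Q$, subtract this from $\E\int Q\d A<\infty$ to obtain
\[
\E\int Q(1-\delta N)\d A=\E\int Q(1-a)\d A .
\]
The left side is nonnegative, so taking $Q=I(a>1)$ gives $a\le1$. Monotone convergence now removes the bound on $Q$.

(c) We have $\mathrm{d}M=(1-a)\d N-(1-\delta N)\d A$, a difference of mutually singular positive measures. By (b), the integral has the stated expected variation and its terminal value has mean zero. Replacing $H$ by $HI_{(s,t]\times B}$ with $B\in\F_s$ gives the martingale property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
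Let $O$ denote the data of all subjects other than $i$, and put $C(u):=\{l<j:\delta N_{il}(u)=1\}$. On $(0,X_i]$, every $\cH_{ij}$-measurable $Q\ge0$ has the form $\phi\{u,C(u),O\}$ for a measurable $\phi\ge0$. Indeed, this holds for the processes preceding $N_{ij}$. It also holds for the indicator of $(s,\infty)\times B$ when $B$ is determined by the counting processes up to time $s$, and these sets generate $\cP$ up to evanescence. A monotone class argument gives the general case.

The function $\E Y_{1j}$ is nonincreasing, and $\P(X\ge u,\min\cJ=j)\le\E Y_{1j}(u)$. Hence the numerator of $\mathrm{d}\Lambda_j$ does not charge the set on which the denominator vanishes. Also $C(u)=\emptyset$ whenever $Y_{ij}(u)=1$. By independence and Tonelli's theorem, both sides of \eqref{eq:dual} equal
\[
\E\int\phi(u,\emptyset,O)\d\P(X\le u,\min\cJ=j)
+\E\bigl\{\phi(X_i,\cJ_i^{<j},O)\,I(\cJ_i^{<j}\ne\emptyset)\,\pi_j(X_i,\cJ_i^{<j})\bigr\}.
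\]
In particular $A_{ij}$ is finite. It is adapted, and $\delta A_{ij}(u)$ is a function of $u$, $I(X_i\ge u)$ and $C(u)$. Thus $A_{ij}$ is $\cH_{ij}$-measurable.
\end{proof}

\subsection{Proof of the tangent identity}

\begin{lem}\label{lem:A}
If there are at most $n$ events, then $\E\int_{[\sigma,\infty)}\mathrm{d}A_j\le(n+1)\P(\sigma<\infty)$ for every stopping time $\sigma$, and $A_j(\infty)$ has moments of all orders.
\end{lem}

\begin{proof}
The first claim follows from $a_j\le1$ and from \eqref{eq:dual} with $Q(u)=I(u>\sigma)$. Let $\varphi(y):=\E\{A_j(\infty)-y\}_+$ for $y\ge0$, so that $\varphi(0)\le n$. Taking $\sigma=\inf\{t:A_j(t)>y\}$ gives
\[
\varphi(y)\le(n+1)\P\{A_j(\infty)>y\}=-(n+1)\varphi'(y)
\]
for almost all $y$. Hence $\varphi$ decays exponentially.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
The value of the transform just before $(u,j)$ is
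\[
Z_j(u):=Z(u-)+\sum_{i<j}H_i(u)\,\delta M_i(u).
\]
This process is $\cH_j$-measurable, and so are
\[
q_j:=-\int_0^1\langle\nabla f(Z_j-sa_jH_j),H_j\rangle\d s,\qquad
e_j:=f\{Z_j+(1-a_j)H_j\}-f(Z_j-a_jH_j).
\]
We have $a_jq_j=f(Z_j-a_jH_j)-f(Z_j)$, and therefore
\[
f(Z_j+H_j\,\delta M_j)-f(Z_j)=q_j\,\delta A_j+e_j\,\delta N_j .
\]
Moreover, on each path, $q_j(u)=-\langle\nabla f\{Z(u-)\},H_j(u)\rangle$ for all but countably many $u$.

Apply the chain rule for functions of finite variation to the transform by $(I(\nu_j\le k)H_j)_j$, and split each jump into its $m$ successive steps. Since the stage is nondecreasing in $(u,j)$, the value of this transform just before $(u,j)$ is $Z_j(u)$ whenever $\nu_j(u)\le k$. We obtain
\[
f(S_k)-f(0)=\sum_j\int I(\nu_j\le k)\,(q_j\d A_j+e_j\d N_j).
\]
All the integrals are absolutely bounded by a polynomial in $\sum_jA_j(\infty)$, which is integrable by Lemma~\ref{lem:A}. Subtracting the formula for $k-1$ and using \eqref{eq:dual} gives
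\[
\E f(S_{k-1})=\E\Bigl\{f(S_k)-\sum_j\int I(\nu_j=k)(q_j+e_j)\d N_j\Bigr\}.
\]
Call the expression in braces $\Phi$. It remains to show that $\Phi$ is the average over $U$ of the expression in braces in \eqref{eq:tangent}.

If there is no $k$th event, both equal $f(S_k)$. Otherwise let $z,h,a,q$ be the values of $Z_j,H_j,a_j,q_j$ at that event. Then $S_k=z+(1-a)h$ and $\Phi=f(z-ah)-q$. If $a=0$, then $\xi_k=h$ and $\Phi=f(z)+\langle\nabla f(z),h\rangle$, as required. If $a>0$, put $\xi(s):=(1-a)h/s$. Then
\begin{align*}
\Phi=\frac{f(z)-(1-a)f(z-ah)}a
&=\frac1a\int_{1-a}^1\frac{\mathrm{d}}{\mathrm{d}s}\bigl[s\,f\{S_k-\xi(s)\}\bigr]\d s\\
&=\frac1a\int_{1-a}^1\bigl[f\{S_k-\xi(s)\}+\langle\nabla f\{S_k-\xi(s)\},\xi(s)\rangle\bigr]\d s .
\end{align*}
This is the required average, because $1-Ua$ is uniform on $(1-a,1)$.
\end{proof}

\section{Additional Material for Section \ref{sec:trans}}

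\subsection{Two inequalities for tangents}

Let $T(x,h):=|x|^p+p|x|^{p-2}\langle x,h\rangle$, with $T(0,h):=0$. For $w\ge p$ define the positive numbers
\[
\lambda(w):=\frac1{(p-1)w^{p-2}},\qquad\mu(w):=\frac{w-p+1}{(p-1)(w-1)^{p-1}} .
\]

\begin{lem}\label{lem:point}
Let $p>2$ and $w\ge p$. For all $x,h\in\R^d$,
\begin{align}
\mu(w)|x+h|^p&\le|h|^p+\lambda(w)T(x,h),\label{eq:p1}\\
B_p|h|^p&\le|x+h|^p-T(x,h).\label{eq:p2}
\end{align}
For $1<p<2$ both inequalities are reversed. In either case \eqref{eq:p1} is an equality when $h=-x/w$.
\end{lem}

\begin{proof}
We first reduce to $d=1$. In \eqref{eq:p1}, fix $|x|$ and $|h|$ and regard both sides as functions of $\langle x,h\rangle$. In \eqref{eq:p2}, fix $|x|$ and $|x+h|$ and regard both sides as functions of $\langle x,x+h\rangle$. In each case the right side is affine, while the left side is convex if $p>2$ and concave if $p<2$. It suffices to check the endpoints of the range, where $x$ and $h$ are collinear.

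For \eqref{eq:p1}, write $t=1/w<1$ and $\lambda=\lambda(w)$, so that $(p-1)\lambda=t^{p-2}$. By homogeneity and continuity it suffices to study, for $r\ne-1$,
\[
g(r):=\frac{|r|^p+\lambda(1+pr)}{|1+r|^p},\qquad
g'(r)=\frac{pr\,(|r|^{p-2}-t^{p-2})}{|1+r|^p\,(1+r)},\qquad g(\pm\infty)=1 .
\]
Let $p>2$. The sign of $g'$ shows that $g>1>g(t)$ on $(-\infty,-1)$, and that the minimum of $g$ on $(-1,\infty)$ is attained at $t$ or $-t$. Direct calculation gives $g(\pm t)=\lambda\psi(\pm t)$, where
\begin{equation}\label{eq:psi}
\psi(\pm t):=\frac{1\pm(p-1)t}{(1\pm t)^{p-1}}=1-(p-1)(p-2)\int_0^t\frac{s\d s}{(1\pm s)^p}.
\end{equation}
Hence $\min g=g(-t)=\mu(w)$. For $p<2$ the sign of $g'$ and the order of $\psi(t)$ and $\psi(-t)$ are reversed, so $\max g=g(-t)=\mu(w)$.

For \eqref{eq:p2} we may assume $h\ne0$. The right side equals $|h|^p\chi(-x/h)$, where
\[
\chi(\theta):=|1-\theta|^p-|\theta|^p+p\,\mathrm{sgn}(\theta)|\theta|^{p-1}.
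\]
For $\theta>1$ and $y>0$,
\[
\chi'(\theta)/p=(\theta-1)^{p-1}-\theta^{p-1}+(p-1)\theta^{p-2},\qquad
\chi'(-y)/p=y^{p-1}+(p-1)y^{p-2}-(1+y)^{p-1}.
\]
If $p>2$, convexity of $y^{p-1}$ makes the first expression nonnegative and the second nonpositive. Thus $\min_{\R}\chi=\min_{[0,1]}\chi=B_p$. If $p<2$ the signs are reversed, and $\max_{\R}\chi=B_p$.
\end{proof}

The recursion \eqref{eq:K} can be written as
\begin{equation}\label{eq:rec}
\mu(w_{k-1})=\lambda(w_k)=1/K_{p,k},\qquad\text{or}\qquad w_k=w_{k-1}\,\psi(-1/w_{k-1})^{-1/(p-2)} .
\end{equation}
By \eqref{eq:psi}, this map sends every $w\ge p$ to a strictly larger value. So the recursion is well defined and $w_k\uparrow\infty$. Expanding \eqref{eq:psi} gives $w_k^2=w_{k-1}^2+p-1+O(1/w_{k-1})$. Hence $w_n^2\sim(p-1)n$, which proves \eqref{eq:asym}.

\subsection{Proof of the main theorem}

Write $s_k:=\E|S_k|^p$ and $b_k:=\E|\xi_k|^p$.

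\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and of sufficiency in (a)]
For $p=1$, sufficiency is Lemma~\ref{lem:basic}(c). Let $p>1$, and first let $H$ be bounded. Proposition~\ref{prop:tangent} with $f=|\cdot|^p$ gives
\[
s_{k-1}=\E\,T(S_k-\xi_k,\xi_k).
\]
If $p=2$, then $T(x,h)=|x+h|^2-|h|^2$, so $s_k=s_{k-1}+b_k$. If $p>2$, Lemma~\ref{lem:point} gives, for all $w\ge p$,
\begin{equation}\label{eq:step}
\mu(w)s_k\le b_k+\lambda(w)s_{k-1},\qquad B_pb_k\le s_k-s_{k-1}.
\end{equation}
By \eqref{eq:rec}, the first inequality with $w=w_{k-1}$ reads $\lambda(w_k)s_k-\lambda(w_{k-1})s_{k-1}\le b_k$. Sum both inequalities over $k$ and use $s_0=0$ and \eqref{eq:stages}. This proves (b) for bounded $H$. For $p<2$ the same argument applies with the inequalities reversed.

Now assume only that $\E V_p(\infty)<\infty$. Since $v_p(a)$ is comparable to $1-a$ and $\sum_j\E A_j(\infty)\le n$, H\"older's inequality gives $\E V_1(\infty)<\infty$. Thus $Z$ is a martingale of integrable variation. Let $Z^\ell$ be the transform by $(H_jI(|H_j|\le\ell))_j$. By Lemma~\ref{lem:basic}(c), $Z^\ell(\infty)\to Z(\infty)$ in $L^1$. The upper bound in (b), applied to differences, shows that this sequence is Cauchy in $L^p$. Hence it converges in $L^p$, and (b) passes to the limit. The same approximation applies to each $S_k$, so \eqref{eq:step} also remains valid. Doob's inequality gives $\E\sup_t|Z(t)|^p<\infty$.
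\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}(a)]
Suppose that $\E\sup_t|Z(t)|^p<\infty$, where $p\ge1$. The process $R:=\sum_{i<m}H_i\,\delta M_i$ is $\cH_m$-measurable. The jump $\delta Z$ equals $R+(1-a_m)H_m$ where $\delta N_m=1$, and equals $R-a_mH_m$ elsewhere. These two expressions differ by $H_m$. By \eqref{eq:dual} and Lemma~\ref{lem:basic}(b),
\begin{align*}
2^{1-p}\,\E\int|H_m|^p(1-a_m)\d A_m
&\le\E\int|R+(1-a_m)H_m|^p\d N_m+\E\int|R-a_mH_m|^p(1-\delta N_m)\d A_m\\
&\le\E\int|\delta Z|^p\d(N_m+A_m).
\end{align*}
Lemma~\ref{lem:A} with $\sigma=\inf\{u:|\delta Z(u)|^p>y\}$ gives
\[
\E\int I(|\delta Z|^p>y)\d(N_m+A_m)\le(2n+1)\,\P\Bigl\{\sup_u|\delta Z(u)|^p>y\Bigr\}.
\]
Integrating over $y>0$ shows that the $m$th summand of $\E V_p(\infty)$ is finite. By sufficiency, the supremum of $|\int_{(0,\cdot]}H_m\d M_m|$ is in $L^p$. Subtract this integral from $Z$ and repeat the argument for the system $N_1,\dots,N_{m-1}$. After $m$ steps we obtain $\E V_p(\infty)<\infty$. The last sentence of (a) follows from Doob's inequality.
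\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The case $p=2$ is clear. By the truncation argument above, it is enough to use real predictable integrands with $\E V_p(\infty)<\infty$.

In the exponential sample, let $0=X_{(0)}<X_{(1)}<\dots<X_{(n)}$ be the ordered times. The sum of the centering terms is $\bar A(u)=\sum_i(u\wedge X_i)$. For $X_{(k-1)}<u\le X_{(k)}$ put $\zeta(u):=\bar A(u)-\bar A(X_{(k-1)})$. The normalized spacings $\eta_k=\zeta(X_{(k)})$ are independent unit exponentials. We use the same integrand for all subjects.

Fix $\theta\in(0,p]$ and $L>1$, and put $r=-1/\theta$. On $(0,X_{(1)}]$ let
\[
H=-I(\zeta\le1)+re^{-r(\zeta-1)}I(1<\zeta\le L).
\]
Then
\[
S_1=(\eta_1-1)I(\eta_1\le1)+(1+r)e^{-r(\eta_1-1)}I(1<\eta_1\le L)+e^{-r(L-1)}I(\eta_1>L).
\]
Let $I_L:=\int_1^Le^{-s-pr(s-1)}\d s$. Since $1+pr\le0$, we have $I_L\to\infty$ as $L\to\infty$. Also $e^{-L-pr(L-1)}=e^{-1}-(1+pr)I_L$. Therefore
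\[
b_1=|r|^pI_L+O(1),\qquad s_1=(|1+r|^p-1-pr)I_L+O(1),\qquad s_1/b_1\to\chi(\theta).
\]
Setting $H=0$ after $X_{(1)}$ and letting $\theta$ range over $(0,1]$ shows that $B_p$ cannot be improved.

For $K_{p,n}$ take $\theta=p$, so that $s_1/b_1\to\chi(p)=(p-1)^p=K_{p,1}$. For $k\ge2$ choose $r_k\in(-1/p,0)$, and on $(X_{(k-1)},X_{(k)}]$ let $H=r_kS_{k-1}e^{-r_k\zeta}$. Then $\xi_k=r_kS_{k-1}e^{-r_k\eta_k}$ and $S_k=(1+r_k)S_{k-1}e^{-r_k\eta_k}$, so
\begin{equation}\label{eq:ex}
s_k=\frac{(1+r_k)^p}{1+pr_k}\,s_{k-1},\qquad b_k=\frac{|r_k|^p}{1+pr_k}\,s_{k-1}.
\end{equation}
The ratios $\rho_k:=(b_1+\dots+b_k)/s_k$ thus satisfy
\[
\rho_k=\frac{|r_k|^p+\rho_{k-1}(1+pr_k)}{(1+r_k)^p}.
\]
Take $r_k=-1/w_{k-1}$, which is allowed because $w_{k-1}>p$ for $k\ge2$. If $\rho_{k-1}\to\lambda(w_{k-1})$ as $L\to\infty$, the equality case of Lemma~\ref{lem:point} gives $\rho_k\to\mu(w_{k-1})=\lambda(w_k)$. Since $\rho_1\to\lambda(w_1)$, induction gives
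\[
\E V_p(\infty)/\E|Z(\infty)|^p=\rho_n\to1/K_{p,n}.\qedhere
\]
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
The left side of the defining equation increases from $0$ to $\infty$ on $z_k\ge(p-1)\beta_k$, so $z_k$ is well defined. Put $w:=(z_k+\beta_k)/\beta_k\ge p$. The equality case of Lemma~\ref{lem:point}, with $x=z_k+\beta_k$ and $h=-\beta_k$, gives
\[
\mu(w)z_k^p=\beta_k^p+\lambda(w)z_{k-1}^p .
\]
Comparison with \eqref{eq:step} shows by induction that $s_k\le z_k^p$ if $p>2$, and that $s_k\ge z_k^p$ if $p<2$.

For sharpness use the preceding construction with $\theta=p$, and rescale the first stage so that $b_1=\beta_1^p$. Then $s_1\to z_1^p$. For $k\ge2$ take $r_k=-\beta_k/(z_k+\beta_k)>-1/p$. Now \eqref{eq:ex} reads $s_k=s_{k-1}z_k^p/z_{k-1}^p$ and $b_k=s_{k-1}\beta_k^p/z_{k-1}^p$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
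(a) Sufficiency follows from Lemma~\ref{lem:basic}(c) by stopping. Conversely, the running supremum of the norm of a local martingale is locally integrable. So there are stopping times $\sigma_\ell\uparrow\infty$ with $\E\sup_{t\le\sigma_\ell}|Z(t)|<\infty$. Theorem~\ref{thm:main}(a), applied to the stopped system, gives $\E V_1(\sigma_\ell\wedge\tau_\ell)<\infty$.

(b) The process $\int_{(0,\cdot]}|H_j|\d A_j$ is finite and adapted, with $\cH_j$-measurable jumps. This gives the first assertion. Since $\int I_{D_{j\ell}}|H_j|\d A_j\le\ell$, the second follows from Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
By polarization we may take $H=H'$. For any stopping time $\sigma\le t$, Theorem~\ref{thm:main} with $p=2$ gives $\E Z(\sigma\wedge\tau_\ell)^2=\E V_2(\sigma\wedge\tau_\ell)$. Doob's inequality and monotone convergence give $\E\sup_{s\le t}Z(s)^2\le4\E V_2(t)$. We may therefore let $\ell\to\infty$, and obtain $\E\{Z(\sigma)^2-V_2(\sigma)\}=0$ for every bounded stopping time $\sigma$. Hence $Z^2-V_2$ is a martingale. The local statement follows by stopping.
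\end{proof}

\section{Additional Material for Section \ref{sec:bdd}}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We may set $H_j=0$ on $\{\nu_j>n\}$, so that $H$ is bounded. We have $|\xi_k|\le c_k$, and in case (b) also $\xi_k\le0$.

In (a) and (b) we may assume that $f'$ is continuous and of at most linear growth. In (a), replace the right derivative $f''$ by $\min(f'',\ell)$, keep $f(0)$ and $f'(0)$, and use monotone convergence. In (b), $f$ is an increasing limit of Lipschitz convex functions, each of which is a uniform limit of smooth Lipschitz convex functions.

Define $f_n:=f$ and $f_{k-1}(x):=\E f_k\{x+c_k(\eta_k-1)\}$. These functions inherit the assumptions on $f$, and $f_0(0)=\E f(W)$. We claim that
\begin{equation}\label{eq:bell}
f_k(x+h)\le f_{k-1}(x)+hf_{k-1}'(x)
\end{equation}
for $-c_k\le h\le0$, and for $|h|\le c_k$ in case (a). Put $g(y):=f_k(x+c_ky)$ and $\bar g:=\E g(\eta_k-1)$. Integration by parts gives $c_kf_{k-1}'(x)=\bar g-g(-1)$. With $y=h/c_k$, the claim becomes
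\[
g(y)\le\bar g+y\{\bar g-g(-1)\}.
\]
By convexity it suffices to check the endpoints. At $y=-1$ there is equality, and at $y=0$ this is Jensen's inequality.

At $y=1$ we need $g(1)+g(-1)\le2\bar g$ when $g'$ is convex. Let $q$ be the polynomial of degree at most two with $q(\pm1)=g(\pm1)$ and $q'(1)=g'(1)$. The convex function $(g-q)'$ vanishes at $1$ and, by Rolle's theorem, at some $y_0\in(-1,1)$. It is therefore nonpositive on $[y_0,1]$ and nonnegative elsewhere, so $g\ge q$ on $[-1,\infty)$. Since $\eta_k-1\ge-1$ has mean zero and variance one,
\[
\bar g\ge\E q(\eta_k-1)=\{g(1)+g(-1)\}/2 .
\]
This proves \eqref{eq:bell}.

Put $x=S_k-\xi_k$ and $h=\xi_k$ in \eqref{eq:bell}, and apply Proposition~\ref{prop:tangent} to $f_{k-1}$. We obtain $\E f_k(S_k)\le\E f_{k-1}(S_{k-1})$. Iteration proves (a) and (b).

For (c), let $\bar F(y):=\P(W\ge y)$; we may assume that $\bar F(x)<1$. A convolution of log-concave densities is log-concave, and so is its survival function. Hence there is $\kappa>0$ with $\bar F(y)\le\bar F(x)e^{-\kappa(y-x)}$ for all $y$. Put $b=x-2/\kappa$. Doob's inequality and (a) give
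\[
\P\Bigl\{\sup_tZ(t)\ge x\Bigr\}\le\frac{\E(W-b)_+^2}{(x-b)^2}
=\frac{\kappa^2}4\int_b^\infty2(y-b)\bar F(y)\d y\le\frac{e^2}2\bar F(x).\qedhere
\]
\end{proof}

\section{Additional Material for Section \ref{sec:apps}}

\begin{proof}[Proof of Proposition~\ref{prop:km}]
The variable $D(t)$ is the terminal value of a transform with a bounded integrand in a system with one event. Since $\E Y^\sharp(u)=F^\sharp(u-)G^\dagger(u-)$,
\[
\E V_p(\infty)=F^\sharp(t)^p\int_{(0,t]}\frac1{G^\dagger(u-)^{p-1}}\,
\frac{F^\sharp(u-)}{F^\sharp(u)^p}\,v_p\{\delta\Lambda_T^\sharp(u)\}\d\Lambda_T^\sharp(u).
\]
On $(0,t]$ we have the identity of measures
\[
\frac{F^\sharp(u-)}{F^\sharp(u)^p}\,v_p\{\delta\Lambda_T^\sharp(u)\}\d\Lambda_T^\sharp(u)=\frac{\mathrm{d}\{F^\sharp(u)^{1-p}\}}{p-1}.
\]
The continuous parts agree by the chain rule, and the atoms agree because $1-\delta\Lambda_T^\sharp(u)=F^\sharp(u)/F^\sharp(u-)$. Thus $\E V_p(\infty)=\gamma_p(t)$, and Theorem~\ref{thm:main}(b) applies with $n=1$.
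\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:na}]
In the system of Proposition~\ref{prop:model}, give each failure process the integrand zero. Give each censoring process the integrand
\[
-I(u\le t)\,I\{\bar Y^\dagger(u)\ge r\}/\bar Y^\dagger(u).
\]
This is half-predictable because all failure processes precede all censoring processes. The transform is $-R_r(\cdot\wedge t)$.

The number $n-\bar Y^\dagger(u)$ counts the exits before $u$ and the failures at $u$. All of these events precede $(u,j)$ when $j$ indexes a censoring process. Hence $\bar Y^\dagger(u)\ge n-k+1$ if such a pair has stage $k$. Theorem~\ref{thm:order} therefore applies with $c_k=1/\max(n-k+1,r)$, and $W$ has the law of $W_r$. Part (b) gives the first inequality. Part (c), applied with $t=\infty$ to this integrand and to its negative, gives the second.
\end{proof}

\end{document}
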